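# A Short Proof of Conditional Coverage for Conformal Prediction with a Random Forest Localizer

Claude

*Autonomous unpublished manuscript*

## Abstract

Amoukou and Brunel (2023) localize conformal prediction with the weights of a Quantile Regression Forest. Their main theorem states that the resulting Predictive Interval (PI) has asymptotic conditional coverage. Its proof passes through an honest surrogate of the forest and an exponential bound at every calibration point. We give a shorter, self-contained proof that works on the bootstrap forest itself. Once the true conditional rank of each score is added to the data as an extra coordinate, the error of a tree on its own training data can be expressed through boxes. A deterministic lemma and the elementary Vapnik–Chervonenkis bound then give both conclusions of the theorem. The assumptions are used only pointwise, and neither continuity in the features nor a bound on the number of trees is needed.

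## 1 Motivations

Let $\mathcal D_n=\{(X_i,V_i)\}_{i=1}^n$ be a calibration set, where $X_i\in\mathbb R^d$ and $V_i\in\mathbb R$ is the nonconformity score of a fixed model, for instance $V_i=|Y_i-\widehat\mu(X_i)|$. Given a new feature $X_{n+1}$, conformal prediction returns a set $C_V(X_{n+1})$ of plausible scores, which is inverted into a PI for $Y_{n+1}$. For $\alpha\in(0,1)$, we would like to have

$$\mathbb P\big(V_{n+1}\in C_V(X_{n+1})\mid X_{n+1}=x\big)\longrightarrow 1-\alpha .$$

Write $F(r|x)$ for the c.d.f. of $V_i$ given $X_i=x$. Throughout, **the pairs $(X_i,V_i)$ are i.i.d. and $F(\cdot|x)$ is continuous**. Amoukou and Brunel use both conditions in their proof, although their statement does not list them. Appendix B shows that the theorem fails without either one. Under these conditions, the true rank $U_i=F(V_i|X_i)$ is uniform on $[0,1]$ given $X_i$.

Their method, LCP-RF, accepts a score when its rank, as estimated by a forest, is below a level tuned on $\mathcal D_n$. Conditional coverage follows if the estimated ranks are close to the true ones at the test point and at most calibration points. The calibration points are the difficult part. The forest was grown on them, whereas the assumptions concern only the leaf of a point fixed in advance. We show that a few lines suffice to pass from fixed points to calibration points.

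## 2 Related works and contributions

Localized Conformal Prediction (LCP) is due to Guan (2023), who proved asymptotic conditional coverage for kernel weights. Amoukou and Brunel (2023, Theorem 5.4 and Appendix D) adapt Guan's argument to the forest weights of Meinshausen (2006). They replace the forest by an honest one, using a second sample and two lemmas of Elie-Dit-Cosaque and Maume-Deschamps (2020). They then prove a Chernoff bound with random weights at each calibration point, take a union bound, and conclude with order statistics and the Dvoretzky–Kiefer–Wolfowitz inequality. We know of no other proof of their theorem.

Later general results leave the analysis of the forest to be done. The pointwise bound of Min, Peng and Zou (2026, Theorem 2) requires a stable fitted score and a tail bound on its error that is uniform over inputs. The assumptions below include neither. Son and Moon (2026, Theorem 4.1) consider weights computed from the features. They assume that the local estimates are consistent at the test point and on average over the calibration points, and they verify this for a box kernel. For a forest grown on the scores, that average is the quantity that is hard to control.

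Several of our ingredients are known. The description of LCP by local ranks appears in Guan (2023) and in Angelopoulos, Barber and Bates (2024, Proposition 7.9). Comparing estimated ranks with uniform ones is the idea behind Chernozhukov, Wüthrich and Zhu (2021). Steps 2 and 3 of our proof are a reduction of this kind, as is the theorem of Son and Moon. Controlling data-dependent cells by a uniform law of large numbers is classical (Gordon and Olshen, 1980; Lugosi and Nobel, 1996). It was applied to forests by Wager and Walther (2015) and by Elie-Dit-Cosaque and Maume-Deschamps (2020). The step that we have not seen elsewhere is Lemma A.2(ii).

This paper contributes: (1) a deterministic inequality that bounds the in-sample rank error of a tree by population quantities, (2) a complete proof of the theorem with no honest surrogate, no union bound over points or trees, and no order statistics, and (3) as a by-product, weaker assumptions.

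## 3 Random Forest Localizer

A *box* is a product of intervals, which may be open, closed, half-open, unbounded or reduced to a point. The forest has $k=k_n$ trees. Tree $l$ is grown by a common measurable rule from $\mathcal D_n$ and $\Theta_l$, where $\Theta_1,\dots,\Theta_k$ are i.i.d. and independent of the data.

The variable $\Theta_l$ includes $n$ uniform draws with replacement from $\mathcal D_n$, and $B_{lj}$ is the number of draws of observation $j$. The leaves form a finite partition of $\mathbb R^d$ into boxes, each containing at least one draw. We write $A_l(x)$ for the leaf of $x$ and $N_l(x)$ for the number of draws in it. The splits may depend on the scores in any way, so CART is included. The weights are

$$w(x,X_j)=\frac1k\sum_{l=1}^k\frac{B_{lj}\,\mathbf 1\{X_j\in A_l(x)\}}{\sum_{i=1}^{n+1}B_{li}\,\mathbf 1\{X_i\in A_l(x)\}},\qquad j=1,\dots,n+1 .$$

The test point is counted once in its leaf, that is, $B_{l,n+1}=1$. The proof is the same with the convention $B_{l,n+1}=0$.

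## 4 Localized Conformal Prediction

For a candidate score $v\in\overline{\mathbb R}$, put $V_j^v=V_j$ for $j\le n$ and $V_{n+1}^v=v$. Define the local c.d.f.s and their quantiles by

$$\mathcal F_i^v(r)=\sum_{j=1}^{n+1}w(X_i,X_j)\mathbf 1\{V_j^v\le r\},\qquad \mathcal Q(a;\mathcal F)=\inf\{r\in\overline{\mathbb R}:\mathcal F(r)\ge a\}.$$

Let $\Gamma=\{\sum_{j\le m}w(X_i,X_j):1\le i,m\le n+1\}$. The calibrated level $\tilde\alpha(v)$ is the smallest $a\in\Gamma$ such that

$$G_v(a):=\frac1{n+1}\sum_{i=1}^{n+1}\mathbf 1\{V_i^v\le\mathcal Q(a;\mathcal F_i^v)\}\ \ge\ 1-\alpha ,$$

with $\tilde\alpha(v)=1$ if there is none. The LCP-RF set is

$$C_V(X_{n+1})=\{v: v\le \mathcal Q(\tilde\alpha(v);\mathcal F_{n+1}^\infty)\}.$$

We will work with the estimated rank $R^v(x,r)=\sum_{j=1}^{n+1}w(x,X_j)\mathbf 1\{V_j^v<r\}$. For $0<a\le1$, the $a$-quantile of a finitely supported law is strictly below $r$ exactly when the mass strictly below $r$ is at least $a$. Hence

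$$r\le\mathcal Q(a;\mathcal F_i^v)\iff R^v(X_i,r)<a. \tag{1}$$

## 5 Asymptotic conditional coverage

We keep the assumptions and the numbering of Amoukou and Brunel (2023).

**Assumption 5.1.** For each $r$, the map $x\mapsto F(r|x)$ is continuous.

Our proof does not use this assumption.

**Assumption 5.2.** For each tree $l$ and each fixed $(x,r)$, $\ \sup_{z\in A_l(x)}|F(r|z)-F(r|x)|\to0$ a.s.

This controls the bias of a leaf, and convergence in probability is enough for us. The original proof replaces it by a deterministic bound that is uniform in $(x,r)$, which is a stronger requirement. For example, if $V\mid X=x$ is $\mathcal N(x,1)$ on the real line, Assumption 5.2 holds once the leaf of each fixed point shrinks. The uniform version fails on the unbounded leaves.

**Assumption 5.3.** The number of trees grows at most polynomially in $n$. There is $\beta>1$ such that, for each tree $l$ and each fixed $x$, $\ N_l(x)=\Omega(\sqrt n(\ln n)^\beta)$ a.s.

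This controls the sampling error in a leaf. We use only that $N_l(x)/\sqrt{n\ln n}\to\infty$ in probability. Thus any $\beta>1/2$ and any number of trees are allowed.

**Theorem 5.4** (Amoukou and Brunel, 2023). *Under Assumptions 5.1–5.3, for every $x_0\in\mathbb R^d$ and every $\epsilon>0$,*

$$\lim_{n\to\infty}\mathbb P\big(V_{n+1}\in C_V(X_{n+1})\mid X_{n+1}=x_0\big)=1-\alpha,$$

$$\lim_{n\to\infty}\mathbb P\Big(\max_v|\tilde\alpha(v)-(1-\alpha)|<\epsilon\ \Big|\ X_{n+1}=x_0\Big)=1 .$$

Since $x_0$ is arbitrary, both limits hold almost surely given $X_{n+1}$. The proof is in Appendix A.

## 6 Conclusion

The conditional coverage of LCP-RF rests on two properties of a tree: its leaves are boxes, and within a leaf the estimated rank is a monotone function of the score. Together, they allow one uniform bound over boxes to handle the bootstrap, the reuse of the calibration scores and all candidate values $v$. The result for the forest follows by averaging over its trees.

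---

# Supplementary Materials

## A Proof of Theorem 5.4: asymptotic conditional coverage

For two probability measures, let $\|\mu-\nu\|=\sup_S|\mu(S)-\nu(S)|$, where $S$ ranges over all boxes. The first lemma is the bound of Vapnik and Chervonenkis (1971) for this class. We include its textbook proof (Devroye and Lugosi, 2001, Chapter 3).

**Lemma A.1.** *Let $P_n$ be the empirical measure of i.i.d. points $Z_1,\dots,Z_n$ with any law $P$ on $\mathbb R^s$, and let $M=2(n+1)^{2s}$. Then $\mathbb E\|P_n-P\|\le\sqrt{8\ln M/n}$.*

*Proof.* Let $P_n'$ be an independent copy of $P_n$, and let $\sigma_i$ be independent random signs. By Jensen's inequality and symmetry,

$$\mathbb E\|P_n-P\|\le\mathbb E\|P_n-P_n'\|\le\frac2n\,\mathbb E\,T,\qquad T=\sup_S\Big|\sum_i\sigma_i\mathbf 1\{Z_i\in S\}\Big| .$$

Condition on the sample. Intervals cut at most $(n+1)^2$ subsets from $n$ real numbers, so $T$ is a maximum of at most $M$ sums $\pm\sum_{i\in J}\sigma_i$. Thus $e^{\lambda\mathbb ET}\le\mathbb Ee^{\lambda T}\le M(\cosh\lambda)^n\le Me^{n\lambda^2/2}$. Taking $\lambda=\sqrt{2\ln M/n}$ gives $\mathbb ET\le\sqrt{2n\ln M}$. ∎

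From now on, $P$ is the law of $Z_i=(X_i,V_i,U_i)$, viewed on $\mathbb R^d\times\overline{\mathbb R}\times[0,1]$ with coordinates $(X,V,U)$. Under $P$, the score $V$ has no atoms and $U=F(V|X)$ is uniform.

The second lemma concerns one tree. It is deterministic, so it applies however the partition was chosen. In our application, $\mu$ is the bootstrap sample and $\nu$ is the calibration sample.

**Lemma A.2.** *Take a finite partition of $\mathbb R^d$ into boxes, and let $A(x)$ be the cell of $x$. Let $\mu,\nu$ be probability measures with $\|\mu-P\|\le\delta$ and $\|\nu-P\|\le\delta$, such that $\mu$ gives positive mass to every cell. Set*

$$R(x,r)=\mu\big(V<r\mid X\in A(x)\big),\qquad p(x)=P\big(X\in A(x)\big),$$

$$e(x)=\min\Big\{1,\frac{2\delta}{p(x)}\Big\},\qquad b(x,r)=\big|P\big(V<r\mid X\in A(x)\big)-F(r|x)\big|,$$

*with $e=1$ and $b=0$ where $p=0$. Then:*

*(i) For all $x$ and all real $r$, $\ |R(x,r)-F(r|x)|\le e(x)+b(x,r)$. Moreover, every atom of $\mu(V\in\cdot\mid X\in A(x))$ has mass at most $e(x)$.*

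*(ii) $\displaystyle\int|R(X,V)-U|\,d\nu\le\int\big(2e(X)+b(X,V)\big)\,dP$.*

*Proof.* (i) We may assume $p(x)>0$. Let $A=A(x)$, let $I$ be an interval, and put $\theta=\mu(V\in I\mid X\in A)$. Then

$$|\theta\,p(x)-P(X\in A,V\in I)|\le\theta\,|(P-\mu)(X\in A)|+|(\mu-P)(X\in A,V\in I)|\le2\delta .$$

Hence $|\theta-P(V\in I\mid X\in A)|\le e(x)$. Take $I=[-\infty,r)$ for the first claim and a single point for the second.

(ii) Write $R=R(X,V)$. For $0<t<1$, consider the set on which $R$ and $U$ lie on the same side of $t$:

$$S_t=\{R<t,\ U<t\}\cup\{R\ge t,\ U\ge t\},\qquad\text{so that}\qquad\int_0^1\mathbf 1_{S_t}\,dt=1-|R-U| .$$

On a cell $A$, the rank $R$ is a nondecreasing function of $V$ alone. Therefore $S_t\cap\{X\in A\}$ is a disjoint union of two boxes, and

$$(P-\nu)\big(S_t\cap\{X\in A\}\big)\le\min\{P(X\in A),2\delta\}=\int_{\{X\in A\}}e\,dP .$$

Summing over the cells and integrating in $t$ gives

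$$\int|R-U|\,d\nu\le\int|R-U|\,dP+\int e\,dP .$$

Since $U=F(V|X)$ under $P$, part (i) bounds the first term on the right by $\int(e+b)\,dP$. ∎

### A.1 Proof of Theorem 5.4

Condition on $X_{n+1}=x_0$. This leaves the law of $\mathcal D_n$ and of the forest unchanged, and $V_{n+1}\sim F(\cdot|x_0)$ is independent of both.

Let $P_n$ be the empirical measure of $Z_1,\dots,Z_n$, and let $P_l^*$ be that of the $l$-th bootstrap sample. On the $n+1$ points $Z_1,\dots,Z_n,(x_0,v,0)$, let $\nu^v$ be the uniform probability measure and let $\mu_l^v$ be the one with masses proportional to $B_{lj}$. The last point has mass at most $1/n$. So, for every $v$, both measures are within

$$\delta_l=\|P_n-P\|+\|P_l^*-P_n\|+1/n$$

of $P$. Given $\mathcal D_n$, the bootstrap sample is i.i.d. from $P_n$. Two applications of Lemma A.1 therefore give $\mathbb E\delta_l=O(\sqrt{\ln n/n})$.

Apply Lemma A.2 to tree $l$ with $(\mu_l^v,\nu^v,\delta_l)$, and call the resulting functions $R_l^v,p_l,e_l,b_l$. Only the first depends on $v$. By the definition of the weights, $R^v=\frac1k\sum_lR_l^v$. We collect all the errors in

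$$\rho_n=\frac1k\sum_{l=1}^k\Big[\delta_l+e_l(x_0)+b_l(x_0,V_{n+1})+\int(2e_l+b_l)\,dP\Big].$$

**Step 1: $\mathbb E\rho_n\to0$.** The trees are identically distributed, so it suffices to treat $l=1$. Fix $(x,r)$. Since $p_1(x)\ge N_1(x)/n-\delta_1$, Assumption 5.3 gives

$$\frac{p_1(x)}{\delta_1}\ge\frac{N_1(x)}{n\delta_1}-1\longrightarrow\infty\quad\text{in probability},$$

and so $e_1(x)\to0$ in probability. Next, $P(V<r\mid X\in A_1(x))$ is an average of $F(r|z)$ over $z\in A_1(x)$, so $b_1(x,r)\to0$ by Assumption 5.2. Both quantities lie in $[0,1]$, hence their means tend to $0$ at every $(x,r)$. We integrate these means against $P$, and against $F(dr|x_0)$ at $x=x_0$. Fubini's theorem and dominated convergence give $\mathbb E\rho_n\to0$.

Now fix $0<\eta<\min(\alpha,1-\alpha)/4$. In the next two steps we work on the event $E_n=\{\rho_n\le\eta^2\}$, whose probability tends to $1$.

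**Step 2: the calibrated level.** Let $v\in\overline{\mathbb R}$ and $0<a\le1$. By (1), $G_v(a)=\nu^v(R^v<a)$. Averaging Lemma A.2(ii) over the trees gives $\int|R^v-U|\,d\nu^v\le\eta^2$. By Markov's inequality, $|R^v-U|\le\eta$ outside a set of $\nu^v$-measure at most $\eta$. Hence

$$\nu^v(U<a-\eta)-\eta\ \le\ G_v(a)\ \le\ \nu^v(U<a+\eta)+\eta .$$

The two sets are boxes, $U$ is uniform under $P$, and $\|\nu^v-P\|\le\rho_n<\eta$. Thus $|G_v(a)-a|<3\eta$, and in particular

$$G_v(1-\alpha-3\eta)<1-\alpha<G_v(1-\alpha+3\eta).$$

By the bound on atoms in Lemma A.2(i), every weight $w(x_0,X_j)$ is at most $\frac1k\sum_le_l(x_0)\le\eta$. The partial sums of these weights climb to $1$ in steps of at most $\eta$, so $\Gamma$ meets $[1-\alpha+3\eta,\,1-\alpha+4\eta]$. Since $G_v$ is nondecreasing and $v$ was arbitrary,

$$\max_v|\tilde\alpha(v)-(1-\alpha)|\le4\eta\quad\text{on }E_n. \tag{2}$$

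Choosing $\eta<\epsilon/4$ proves the second limit of the theorem.

**Step 3: coverage.** On $E_n$, the level $\tilde\alpha(V_{n+1})$ is positive. By (1), $V_{n+1}\in C_V(x_0)$ if and only if $R^\infty(x_0,V_{n+1})<\tilde\alpha(V_{n+1})$. Averaging Lemma A.2(i) over the trees gives $|R^\infty(x_0,V_{n+1})-U_{n+1}|\le\eta$. With (2), we obtain on $E_n$

$$U_{n+1}<1-\alpha-5\eta\ \Longrightarrow\ V_{n+1}\in C_V(x_0)\ \Longrightarrow\ U_{n+1}<1-\alpha+5\eta . \tag{3}$$

As $U_{n+1}=F(V_{n+1}|x_0)$ is uniform, the conditional coverage differs from $1-\alpha$ by at most $5\eta+\mathbb P(E_n^c)$. Letting $n\to\infty$ and then $\eta\to0$ proves the first limit. ∎

## B Necessity of the two standing conditions

In both examples below, every tree has a single leaf and $F(r|x)$ does not depend on $x$. Assumptions 5.1–5.3 therefore hold for any fixed $k$.

**Continuity of the scores cannot be dropped.** If all scores equal $0$, then $0\in C_V(X_{n+1})$ always, and the coverage is $1$.

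**Exchangeability cannot replace independence.** Let $H$ be uniform on $\{0,1,2\}$, the $X_i$ uniform on $\{0,1\}$ and the $W_i$ uniform on $[0,1]$, all independent. Put $V_i=W_i+((H+X_i)\bmod3)$. The pairs $(X_i,V_i)$ are exchangeable, and $V_i$ given $X_i$ is uniform on $[0,3]$.

Take $\alpha=1/2$. Given $H$, the scores are i.i.d. with a continuous c.d.f. $F_H$, and the procedure ignores the features. Applying (3) with a constant feature shows that, with probability tending to $1$, the test score is covered exactly when $F_H(V_{n+1})<1/2$. When $X_{n+1}=1$, this happens almost surely if $H=2$ and almost never otherwise. The conditional coverage at $X_{n+1}=1$ therefore tends to $1/3$ instead of $1/2$.
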